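# Minimax model selection for β-models with block structure and unknown parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eli and Schweinberger gave a non-asymptotic sufficient condition for selecting between two known parameter vectors of the β-model. We treat composite models, in which unknown propensities are tied within blocks of nodes, and obtain separation conditions that are necessary and sufficient up to absolute constants. Suppose the larger model removes the constraints from blocks of sizes $n_A$, containing $n$ nodes in total, and the error probability is $e^{-x}$. The minimax squared Hellinger separation is $x+\sqrt{nx}$ when degree variances are at least one. It is $x+\sqrt{nx}+x^{1/4}(\sum_A n_A^{1/3})^{3/4}$ when propensities are nonpositive, which allows arbitrarily sparse graphs. It is $x+n$ when propensities are unrestricted and some block consists of one node. A single rule attains all three rates without maximum likelihood estimates. The first rate extends to every pair of nested block models.

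*Keywords:* β-model, random graph, model selection, minimax separation, McNemar's test

## 1. Introduction

A basic question about network data is whether the members of a group differ in their tendency to form connections. The β-model (Chatterjee et al., 2011) makes this a question of model selection. Its $N$ nodes have propensities $\beta_1,\dots,\beta_N$, and its edges $Y_{i,j}$ are independent with probabilities $p_{i,j}(\beta)=\mathrm{logit}^{-1}(\beta_i+\beta_j)$. Competing models tie together different groups of propensities.

Theorem 1 of Eli and Schweinberger (2024) selects between two known vectors $\beta^{(1)},\beta^{(2)}$ with probability at least $1-1/N$, under a beta-min condition that deteriorates exponentially with $\|\beta^{(1)}\|_\infty$ and $\|\beta^{(2)}\|_\infty$. With $D=(d_1,\dots,d_N)$ denoting the degrees, their rule selects $\beta^{(1)}$ when
$$\big\langle D-(E_{\beta^{(1)}}D+E_{\beta^{(2)}}D)/2,\ \beta^{(1)}-\beta^{(2)}\big\rangle>0 .$$
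For composite models they substitute constrained maximum likelihood estimates, but the guarantee does not survive this step. If $B_1\subset B_2$ are linear spaces and the estimates are exact, the likelihood equations for $B_2$ turn the left side into $-\langle E_{\beta^{(1)}}D-E_{\beta^{(2)}}D,\beta^{(1)}-\beta^{(2)}\rangle/2\le 0$, so $B_1$ is never selected.

Other approaches cover parts of the composite problem. Yan et al. (2023) derived the null limit of the likelihood ratio test for homogeneity of one block, under conditions that keep all edge probabilities above $N^{-1/12}$; Fu et al. (2024) proposed other asymptotic tests. Mukherjee et al. (2018) and Nandy and Bhattacharya (2023) found detection thresholds for fully specified null hypotheses. Chen et al. (2021) and Shang et al. (2026) studied support recovery in sparse β-models. The finite-sample likelihood ratio bound of Chardon et al. (2026) allows arbitrary parameters, but grows at least linearly with the full dimension of the fitted model. To our knowledge, the separation needed to distinguish two composite block models has not been determined.

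We determine this separation and give rules that attain it. The bounds do not depend on $\|\beta\|_\infty$ or on the number of blocks that the two models share. Our building block is the statistic of McNemar (1947), in the centered form used by Chan et al. (2014) to compare discrete distributions. Square-root rates and random sign priors are classical in signal detection (e.g., Baraud, 2002). The exponent $3/4$ also occurs in two-sample Hellinger testing (Diakonikolas and Kane, 2016, Daskalakis et al., 2018), and one of our lower bounds adapts the device of hiding light elements among heavy ones (Batu et al., 2013, Diakonikolas and Kane, 2016).

## 2. Main results

Throughout, $N\ge 11$ and $5\le x\le N$, and $c,C$ are positive absolute constants whose values may change. The choice $x=\log N$, available for $N\ge149$, gives error probability $1/N$. Define
$$\sigma(p,q)=\Big|\sqrt{p(1-q)}-\sqrt{q(1-p)}\Big|,\qquad \Delta(\beta,\gamma)=\sum_{i<j}\sigma\{p_{i,j}(\beta),p_{i,j}(\gamma)\}^2,$$
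and $\Delta(\beta,B)=\inf_{\gamma\in B}\Delta(\beta,\gamma)$. The quantity $\sigma(p,q)^2$ is within a factor two of the squared Hellinger distance between Bernoulli distributions, and $\sigma(p,q)\ge|p-q|$.

For two known vectors $\beta,\gamma$, the classical Bhattacharyya bound shows that choosing the larger likelihood errs with probability at most $\prod_{i<j}(1-\sigma^2)^{1/2}\le e^{-\Delta(\beta,\gamma)/2}$. By the Cauchy–Schwarz inequality,
$$\frac{\langle E_\beta D-E_\gamma D,\beta-\gamma\rangle^2}{\sum_{i<j}(\beta_i-\gamma_i+\beta_j-\gamma_j)^2}\le\Delta(\beta,\gamma),$$
so this error bound is at most half that of Eli and Schweinberger (2024). Thus $\Delta\ge2x$ suffices when the parameters are known. We ask how much more is needed when they are unknown.

Fix a partition $\Pi$ of the nodes into *blocks* $A$ of sizes $n_A$, and a refinement $\Pi'$ of $\Pi$ into *cells*. Let $B_1$ and $B_2$ be the spaces of vectors that are constant on blocks and on cells, respectively. Let $k=\dim B_2-\dim B_1\ge1$, and let $\mathcal A$ be the set of blocks that $\Pi'$ splits. For $\Theta\subset\mathbb R^N$, the *minimax separation* $\rho(\Theta)$ is the infimum of those $r>0$ for which some rule selects

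- $B_1$ with probability at least $1-e^{-x}$, for every $\beta\in B_1\cap\Theta$;
- $B_2$ with probability at least $1-e^{-x}$, for every $\beta\in B_2\cap\Theta$ with $\Delta(\beta,B_1)\ge r$.

We consider
$$\Theta_1=\{\beta:\ \mathrm{var}_\beta(d_i)\ge1\text{ for all }i\in A\in\mathcal A\},\qquad \Theta_2=(-\infty,0]^N,\qquad \Theta_3=\mathbb R^N .$$

We say that $B_2$ *frees* the blocks in $\mathcal A$ if each of them is split into single nodes. In this case put
$$n=\sum_{A\in\mathcal A}n_A,\qquad G=\sum_{A\in\mathcal A}n_A^{1/3},\qquad b_A=x\Big(\frac{n_A}{n}+\frac{n_A^{1/3}}{G}\Big).$$
Let $m_{i,i'}$ be the number of nodes $j\ne i,i'$ connected to exactly one of $i,i'$. Set $Z_{i,i'}=(d_i-d_{i'})^2/m_{i,i'}-1$, with $Z_{i,i'}=0$ if $m_{i,i'}=0$. Define
$$S_A=\frac1{n_A}\sum_{\{i,i'\}\subset A}Z_{i,i'},\qquad L_A=\sum_{i\in A}d_i,\qquad T=\sum_{A\in\mathcal A}w_A(L_A)\,S_A,$$
where
$$w_A(l)=\min\Big\{1,\sqrt{b_A/V_A(l)}\Big\},\qquad V_A(l)=\min\big\{n_A,\ (1+l)^2/n_A\big\}.$$

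**Theorem 1.** *Suppose $B_2$ frees the blocks in $\mathcal A$, and let*
$$r_1=x+\sqrt{nx},\qquad r_2=x+\sqrt{nx}+x^{1/4}G^{3/4},\qquad r_3=x+n .$$
*There is an absolute constant $C_0$ for which the following statements hold.*

*(a) For every $\beta\in B_1$, $\mathrm{pr}_\beta(T>C_0x)\le e^{-x}$. For $j=1,2,3$ and every $\beta\in B_2\cap\Theta_j$ with $\Delta(\beta,B_1)\ge Cr_j$, $\mathrm{pr}_\beta(T\le C_0x)\le e^{-x}$.*

*(b) $\rho(\Theta_1)\ge cr_1$ and $\rho(\Theta_2)\ge cr_2$. If $\Pi$ has a block of size one, then $\rho(\Theta_3)\ge cr_3$.*

Selecting $B_2$ when $T>C_0x$ is therefore rate optimal over $\Theta_1$ and $\Theta_2$ simultaneously, for every partition. The last term of $r_2$ arises because a block with very few edges reveals little about its own density. The rate $r_3$ arises when nodes are observed only through their edges to a single hub. For partitions without a block of size one, Theorem 1 places $\rho(\Theta_3)$ between $cr_2$ and $Cr_3$; we do not determine its exact order.

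A related statistic handles arbitrary refinements. For each unordered pair of distinct cells $F,F'$ in a block $A$, use cyclic shifts to partition $F\times F'$ into $\max(|F|,|F'|)$ matchings, and give each matching $M$ the weight $a_M=1/n_A$. If $M=\{(i_1,i_1'),(i_2,i_2'),\dots\}$, list the pairs
$$(Y_{i_l,j},\,Y_{i_l',j}),\qquad l=1,\dots,|M|,\quad j\notin\{i_1,i_1',\dots,i_l,i_l'\}. \tag{1}$$
No edge appears twice in this list. Let $U$ and $U'$ count the outcomes $(1,0)$ and $(0,1)$. Set $Z_M=(U-U')^2/(U+U')-1$, with $Z_M=0$ if $U+U'=0$, and define $S=\sum_Ma_MZ_M$.

**Theorem 2.** *Let $\Pi'$ be any refinement of $\Pi$ with $k\ge1$, and select $B_2$ when $S>\sqrt{8kx}+4x$. The error probability is at most $e^{-x}$ in each of the following cases:*

*(i) $\beta\in B_1$;*

*(ii) $\beta\in B_2\cap\Theta_1$ and $\Delta(\beta,B_1)\ge C(x+\sqrt{kx})$;*

*(iii) $\beta\in B_2$ and $\Delta(\beta,B_1)\ge C(x+k)$.*

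*Moreover, $\rho(\Theta_1)\ge c(x+\sqrt{kx})$.*

Both statistics are defined for every graph, including graphs with isolated nodes, and can be computed in $O(N\sum_{A\in\mathcal A}n_A^2)$ operations.

## 3. Examples

### 3.1. One block and many blocks

In the simulations of Eli and Schweinberger (2024), $\Pi$ has two blocks and $B_2$ frees one of them, of size $n$. Suppose $n\ge x=\log N$ and $\|\beta\|_\infty=1$. Let $\tau$ be the root mean square deviation of the $n$ propensities from their mean. By Theorem 1 and Lemma 3(c) below, the correct model is selected with probability at least $1-1/N$ when
$$\tau\ge C\,N^{-1/2}\{(\log N)/n\}^{1/4}.$$
For comparison, apply their beta-min condition to $\beta$ and its projection onto $B_1$, assuming that the two differ in all $n$ coordinates. Their quantity $\delta$ is at most $C\tau^2$, so the condition requires $\tau\ge c\,N^{-1/4}\{(\log N)/n\}^{1/4}$. Theorem 1 gains a factor $N^{1/4}$ without knowing either vector.

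If $B_2$ frees $q$ blocks of equal size, then $r_2=x+\sqrt{nx}+\sqrt q\,(nx)^{1/4}$. Sparsity therefore does not change the rate while $q\le\sqrt{nx}$. For blocks of bounded size, such as households, the rate becomes $x+n^{3/4}x^{1/4}$.

### 3.2. Forward model selection

Given nested block models $B^{(0)}\subset\dots\subset B^{(J)}$, choose the smallest one that the rule of Theorem 2, with $x=\log(JN)$, prefers to every larger one. Let $B^{(s)}$ be the smallest model containing $\beta$, and suppose that (ii) or (iii) holds for each pair $B^{(j)}\subset B^{(s)}$ with $j<s$. A union bound over the $J$ comparisons involving $B^{(s)}$ shows that it is chosen with probability at least $1-1/N$. Here, as throughout, the partitions are fixed before the graph is observed.

## 4. Appendix

For an edge $e=\{i,j\}$ and $u\in\mathbb R^N$, write $u_e=u_i+u_j$. Put $p_e=p_{i,j}(\beta)$ and $v_e=p_e(1-p_e)$. We use the generalized Hölder inequality of Finner (1992): if $g_l\ge0$ are functions of the independent edges, and for each edge the exponents $\alpha_l>0$ of the functions depending on it sum to at most one, then
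$$E\prod_l g_l^{\alpha_l}\le\prod_l(Eg_l)^{\alpha_l}. \tag{2}$$
The proofs of the theorems rest on three auxiliary results.

**Lemma 3.** *(a) For every $\beta$,*
$$\Delta(\beta,B_1)\le12\sum_{A\in\Pi}\frac1{n_A}\sum_{\{i,i'\}\subset A}\ \sum_{j\ne i,i'}\sigma(p_{i,j},p_{i',j})^2 .$$
*(b) For disjoint pairs $\{i,i'\}$, each inside a block, and a set $J$ of nodes outside these pairs, $\Delta(\beta,B_1)\ge\frac12\sum_{\{i,i'\}}\sum_{j\in J}\sigma(p_{i,j},p_{i',j})^2$.*

*(c) If $\|\beta\|_\infty\le1$ and $\beta^0$ is the orthogonal projection of $\beta$ onto $B_1$, then $\Delta(\beta,B_1)\ge(N-2)\|\beta-\beta^0\|_2^2/100$.*

*Proof.* If $p=\sin^2\phi$ and $q=\sin^2\phi'$ with $\phi,\phi'\in[0,\pi/2]$, then
$$\sigma(p,q)=|\sin(\phi-\phi')|=\|z(p)-z(q)\|_2,\qquad z(p)=\big(p,\sqrt{p(1-p)}\big).$$
Hence $\sigma$ is a Euclidean distance, and it increases as $p$ and $q$ move apart. Part (b) follows from the triangle inequality, since $p_{i,j}(\gamma)=p_{i',j}(\gamma)$ for $\gamma\in B_1$.

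(a) Let $\mathcal E$ be the set of possible edges between blocks $A$ and $A'$. Put $z_e=z(p_e)$ and $Q_{\mathcal E}=\sum_{e\in\mathcal E}\|z_e-\bar z\|^2$, where $\bar z$ is the average over $\mathcal E$. For $A\ne A'$, the Efron–Stein inequality for a uniform element of $A\times A'$ gives
$$Q_{\mathcal E}\le\frac1{n_A}\sum_{\{i,i'\}\subset A}\sum_{j\in A'}\|z_{i,j}-z_{i',j}\|^2+\frac1{n_{A'}}\sum_{\{j,j'\}\subset A'}\sum_{i\in A}\|z_{i,j}-z_{i,j'}\|^2 .$$
For $A=A'$,
$$Q_{\mathcal E}\le \frac1{n_A}\sum_{\{i,i'\}\subset A}\ \sum_{j\in A\setminus\{i,i'\}}\|z_{i,j}-z_{i',j}\|^2.$$
This is trivial if $n_A\le2$. Otherwise it holds because the line graph of the complete graph on $A$ is $(2n_A-4)$-regular with second eigenvalue $n_A-4$, so its spectral gap is $n_A$.

Let $\gamma\in B_1$ equal the median of $\beta$ on each block, taking the midpoint of the two central values when $n_A$ is even. Then $\gamma_e$ is constant on $\mathcal E$, and each of $\beta_e\ge\gamma_e$ and $\beta_e\le\gamma_e$ holds for at least one sixth of $\mathcal E$. Indeed, the proportion is at least $1/4$ if $A\neq A'$. If $A=A'$, it is $1$ for $n_A=2$ and at least $\binom{\lceil n_A/2\rceil}{2}/\binom{n_A}2\ge1/6$ for $n_A\ge3$. Comparing each edge with those on the other side of $\gamma_e$ gives
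$$\sum_{e\in\mathcal E}\sigma\{p_e,p_e(\gamma)\}^2\le\frac6{|\mathcal E|}\sum_{e,e'\in\mathcal E}\|z_e-z_{e'}\|^2=12\,Q_{\mathcal E}.$$
Summing over $\mathcal E$ proves (a).

(c) Put $u=\beta-\beta^0$. Then $u\perp B_1$, so $\sum_iu_i=0$ and $\sum_eu_e^2=(N-2)\|u\|_2^2$. For $\gamma\in B_1$, both $E_\gamma D$ and $E_{\beta^0}D$ belong to $B_1$. Since $\mathrm{logit}^{-1}$ has derivative at least $1/10$ on $[-2,2]$,
$$\sum_eu_e\{p_e-p_e(\gamma)\}=\sum_eu_e\{p_e-p_e(\beta^0)\}\ge\frac1{10}\sum_eu_e^2 .$$
Now apply the Cauchy–Schwarz inequality and $\sigma(p,q)\ge|p-q|$. □

Call a list of pairs of edges $(e_a,e_a')$ a *comparison list* if no edge is repeated and $\vartheta=\beta_{e_a}-\beta_{e_a'}$ does not depend on $a$. Define $U,U',Z$ as after (1). Both $Z_{i,i'}$ and, for $\beta\in B_2$, $Z_M$ arise in this way. The $a$th pair is *discordant*, meaning $Y_{e_a}\ne Y_{e_a'}$, with probability
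$$\pi_a=p_{e_a}(1-p_{e_a'})+p_{e_a'}(1-p_{e_a})=v_{e_a}+v_{e_a'}+(p_{e_a}-p_{e_a'})^2. \tag{3}$$
Put
$$m=U+U',\qquad \mu=Em,\qquad f=\max(m-1,0),\qquad \eta=\tanh(\vartheta/2),\qquad \xi=\eta^2f.$$

**Lemma 4.** *Let $\mathcal G$ be generated by the sums $Y_{e_a}+Y_{e_a'}$ and the edges outside the list.*

*(a) $E(Z\mid\mathcal G)=\xi$, $|Z-\xi|\le m$, and $\sum_a\sigma(p_{e_a},p_{e_a'})^2\le\eta^2\mu$.*

*(b) $\max\{\mu-1,\ \mu(\mu-\max_a\pi_a)/(2+\mu)\}\le Ef\le\mu^2$. Replacing each $\pi_a$ by a probability at most $\kappa\pi_a$, where $\kappa\ge1$, multiplies $Ef$ by at most $\kappa^2$.*

*(c) For $|t|\le c$,*
$$\log Ee^{t(Z-\xi)}\le Ct^2\{\min(1,Ef)+E\xi\},\qquad \log Ee^{-|t|\xi}\le-|t|\,E\xi/2 .$$

*Proof.* (a) Given $\mathcal G$, $U-U'$ is a sum of $m$ independent signs with mean $\eta$. If $m\le1$, then $Z=\xi=0$. Otherwise write $U-U'=m\eta+\sqrt m\,H$, so that $E(H^2\mid\mathcal G)=1-\eta^2$ and
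$$Z-\xi=2\eta\sqrt m\,H+H^2-E(H^2\mid\mathcal G). \tag{4}$$
This gives the first claim. The second follows from $-1\le Z\le m-1$ and $0\le\xi\le m-1$. For the third, let $s,s'$ be the two terms in the middle of (3). Then $(\sqrt s-\sqrt{s'})^2\le(s-s')^2/(s+s')=\eta^2\pi_a$.

(b) Let $I_a$ be the independent indicators of discordance. Then
$$f=\sum_{a\ne b}\frac{I_aI_b}{\max(m,1)}=\sum_{a<b}1\{I_1=\dots=I_{a-1}=0,\ I_a=I_b=1\}. \tag{5}$$
Clearly $\mu-1\le Ef\le\mu^2$. Jensen's inequality, conditional on $I_a=I_b=1$, gives $Ef\ge\sum_{a\ne b}\pi_a\pi_b/(2+\mu)$, which implies the other lower bound.

For the last claim, start from the new probabilities and retain each success independently with probability $1/\kappa$. The resulting probabilities are at most $\pi_a$. The first success and any given later one are both retained with probability $\kappa^{-2}$, so the mean of $f$ falls by at most a factor $\kappa^2$.

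(c) We use a bounded size-bias argument (see Arratia and Baxendale, 2015). Conditional on any event in the last sum of (5), $f$ is stochastically at most $f'+2$, where $f'$ has the unconditional law of $f$. Hence $E(fe^{tf})/Ee^{tf}$ is at most $e^{2t}Ef$ for $t\ge0$, and at least $e^{2t}Ef$ for $t\le0$. Integrating, and using $\eta^2\le1$, gives
$$\log Ee^{t\xi}\le2tE\xi,\qquad \log Ee^{-t\xi}\le-tE\xi/2\qquad(0\le t\le1/4).$$
By Hoeffding's lemma, $H$ is conditionally sub-Gaussian with variance factor one, so its centered square is sub-exponential with absolute constants. Also $m\eta^2\le2\xi$ for $m\ge2$. By (4) and the Cauchy–Schwarz inequality,
$$E(e^{t(Z-\xi)}\mid\mathcal G)\le\exp\{Ct^2(1\{m\ge2\}+\xi)\}\qquad(|t|\le c).$$
Take expectations, apply the Cauchy–Schwarz inequality again, and use $\mathrm{pr}(m\ge2)\le\min(1,Ef)$. □

The next result controls the effect of estimating the weights from the same graph.

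**Proposition 5.** *In the setting of Theorem 1, put $\bar S_A=ES_A$, $\bar L_A=EL_A$ and $\bar w_A=w_A(\bar L_A)$. There is an absolute constant $t_0>0$ such that, for all $\beta\in\mathbb R^N$,*
$$\log E\exp\{-t_0w_A(L_A)S_A\}\le Cb_A-c\,\bar w_A\bar S_A .$$
*If $\beta$ is constant on $A$, then also $\log E\exp\{t_0w_A(L_A)S_A\}\le Cb_A$.*

*Proof.* We drop the subscript $A$ except in $n_A$. With sums over $\{i,i'\}\subset A$, let
$$\Xi=\frac1{n_A}\sum\xi_{i,i'},\qquad X=S_A-\Xi,\qquad R=\bar S+\frac1{n_A}\sum\min(1,Ef_{i,i'}).$$
For each pair, $L$ is $\mathcal G$-measurable and $m_{i,i'}\le d_i+d_{i'}$. Hence $E(X\mid L)=0$, $E\Xi=\bar S$, $|X|\le L$ and $0\le\Xi\le L$. Each edge is used by fewer than $2n_A$ pairs. Thus (2), with exponents $1/(2n_A)$, and Lemma 4(c) give, for $|t|\le c$,
$$Ee^{tX}\le e^{Ct^2R},\qquad EX^2\le CR,\qquad Ee^{-|t|\Xi}\le e^{-|t|\bar S/2}. \tag{6}$$

For any function $g$ of the graph,
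$$E_\beta(ge^{sL})=E_\beta(e^{sL})\,E_{\beta+s1_A}(g). \tag{7}$$
The shift by $s1_A$ preserves each $\eta_{i,i'}$, and hence the functions $X$ and $\Xi$. For $|s|\le1$ it multiplies each $\pi_a$ by at most $e^4$. By Lemma 4(b), it multiplies $R$ and $\bar S$ by at most $e^8$.

*Step 1: $R\le C\{V(\bar L)+\bar S\}$.* Let $\lambda=\bar L/n_A$. Call $i\in A$ high if $Ed_i>4\lambda$ and low if $Ed_i\le2\lambda$. At least half of the nodes are low. Pairs without a high node have $Ef\le64\lambda^2$, so they contribute at most $CV(\bar L)$. Pairs with $|\beta_i-\beta_{i'}|\ge\log2$ have $\eta^2\ge1/9$, so they contribute at most $C\bar S$. Every high–low pair is of the latter kind, because $\beta_i-\beta_{i'}\le\log 2$ implies $Ed_i\le2Ed_{i'}$.

In each remaining pair, some node $i$ is high and $|\beta_i-\beta_{i'}|<\log2$. Let $i''$ be low. At any $j\notin\{i,i',i''\}$, the discordance probability is at most $4v_{i,j}$ for $(i,i')$ and at least $v_{i,j}$ for $(i,i'')$, by (3). The same bounds, with $v_{i',i''}$, hold for $(i,i')$ at $i''$ and for $(i,i'')$ at $i'$. Lemma 4(b) gives
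$$Ef_{i,i'}\le16\,Ef_{i,i''}\le144\,E\xi_{i,i''}.$$
Averaging over low $i''$ and summing over $i,i'$ bounds the remaining contribution by $288\bar S$.

*Step 2: $\log Ee^{tw(L)X}\le Ct^2\bar w^2R$ for $|t|\le c$.* The function $w(l)$ is nonincreasing and $(1+l)w(l)$ is nondecreasing. So $w(L)\le2\bar w$ when $L\ge\bar L/2$, and $w(L)\le\min\{1,(1+\bar L)\bar w\}$ always. Let $g(u)=e^u-1-u$. Then $0\le g(u)\le u^2e^{|u|}$, and $g(su)$ is nondecreasing in $s\ge0$. Since $E(X\mid L)=0$,
$$Ee^{tw(L)X}-1=Eg\{tw(L)X\}\le Eg(2t\bar wX)+t^2\bar w^2(1+\bar L)^2e^{|t|\bar L/2}\,E(X^2;L<\bar L/2).$$
As $L$ is a sum of independent variables with values in $[0,2]$, $Ee^{-L/4}\le e^{-3\bar L/16}$. By (6) and (7),
$$E(X^2;L<\bar L/2)\le e^{\bar L/8}E(X^2e^{-L/4})\le CRe^{-\bar L/16}.$$
For small $|t|$, therefore, $Ee^{tw(L)X}\le e^{Ct^2\bar w^2R}+Ct^2\bar w^2R$, which proves the claim.

*Step 3: $\log Ee^{-tw(L)\Xi}\le-ct\bar w\bar S$ for $0\le t\le c$.* Let $\Omega=\{1+L>K(1+\bar L)\}$. Since $Ee^L\le e^{4\bar L}$, (7) gives
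$$E(\Xi;\Omega)\le Ce^{-K(1+\bar L)+4\bar L}\,\bar S\le e^{-\bar L}\bar S/4$$
for a sufficiently large absolute constant $K$. Outside $\Omega$, $w(L)\ge\bar w/K$. Put $s=t\bar w/K$ and $y=s\bar S\le\bar L$. Then $e^{-tw(L)\Xi}\le e^{-s\Xi}+s\Xi1_\Omega$, and (6) yields
$$Ee^{-tw(L)\Xi}\le e^{-y/2}+ye^{-y}/4\le e^{-y/2}(1+y/4)\le e^{-y/4}.$$

By the Cauchy–Schwarz inequality, the three steps give
$$\log Ee^{-t_0w(L)S_A}\le Ct_0^2\bar w^2\{V(\bar L)+\bar S\}-ct_0\bar w\bar S .$$
Since $\bar w^2V(\bar L)\le b$ and $\bar w\le1$, the first assertion follows for small $t_0$. If $\beta$ is constant on $A$, then $\Xi=0$, and the second follows from Steps 1 and 2. □

**Proof of Theorem 1(a).** Each edge meets at most two blocks, and $\sum_Ab_A=2x$. Put $y_A=\bar w_A\bar S_A$. Proposition 5 and (2), with exponents $1/2$, give $Ee^{t_0T/2}\le e^{Cx}$ for $\beta\in B_1$, and
$$Ee^{-t_0T/2}\le\exp\Big(Cx-c\sum_Ay_A\Big)$$
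for all $\beta$. By Markov's inequality, the claim for $B_1$ holds for a large $C_0$, and $\mathrm{pr}_\beta(T\le C_0x)\le e^{-x}$ whenever $\sum_Ay_A\ge C_1x$, for an absolute constant $C_1$.

It remains to show that $\beta\in B_2\cap\Theta_j$ and $\sum_Ay_A<C_1x$ imply $\Delta(\beta,B_1)\le Cr_j$. Since $\bar w_A\ge\min(1,\sqrt{x/n})$,
$$\sum_{A}\bar S_A\le C_1(x+\sqrt{nx}). \tag{8}$$
Let $\Gamma_A=n_A^{-1}\sum_{\{i,i'\}\subset A}\eta_{i,i'}^2\mu_{i,i'}$, and note that $\Gamma_A\le\bar L_A$. Lemmas 3(a) and 4(a) give $\Delta(\beta,B_1)\le12\sum_{A\in\mathcal A}\Gamma_A$.

For $j=3$, the bound $Ef\ge\mu-1$ gives $\Gamma_A\le\bar S_A+n_A$. For $j=1$, (3) gives $\mu_{i,i'}\ge\mathrm{var}(d_i)+\mathrm{var}(d_{i'})-1/2\ge3/2$, so $Ef\ge\mu/3$ and $\Gamma_A\le3\bar S_A$. Both cases follow from (8).

For $j=2$, put $\theta_i=e^{\beta_i}\le1$, $\Sigma=\sum_i\theta_i$ and $\ell_i=\theta_i\Sigma\ge Ed_i$. If $\Sigma<16$, then $\sum_A\Gamma_A\le256$ and we are done. Suppose $\Sigma\ge16$. The discordance probability of $(i,i')$ at a node $h$ lies between $(\theta_i+\theta_{i'})\theta_h/4$ and $(\theta_i+\theta_{i'})\theta_h$. Hence
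$$(\ell_i+\ell_{i'})/5\le\mu_{i,i'}\le\ell_i+\ell_{i'},\qquad \max_a\pi_a\le\mu_{i,i'}/2,$$
and Lemma 4(b) gives $Ef\ge\mu\min(1,\mu)/6$.

Let $\bar\ell$ be the average of $\ell_i$ over $A$. Call $i$ small if $\ell_i\le\bar\ell/4$ and large if $\ell_i\ge\bar\ell/2$. The $\ell_i$ of large nodes sum to at least $n_A\bar\ell/2$. If there are $q$ small nodes, small–small pairs contribute at most $q\bar\ell/4$ to $\Gamma_A$, while small–large pairs contribute at least $q\bar\ell/90$. So a fixed fraction of $\Gamma_A$ comes from pairs that are not small–small, and these have $\mu\ge\bar\ell/20$. It follows that
$$\bar S_A\ge c\,\Gamma_A\min(1,\bar L_A/n_A).$$

If $\bar L_A\ge n_A$, this gives $\Gamma_A\le C\bar S_A$. Otherwise $\bar S_A\ge c\Gamma_A\bar L_A/n_A\ge c\Gamma_A^2/n_A$. Since $\bar w_A<1$ implies $\bar w_A\ge\sqrt{b_An_A}/(1+\bar L_A)$, we then have
$$y_A\ge c\cdot\begin{cases}\Gamma_A^2/n_A&\text{if }\bar w_A=1,\\ \Gamma_A\sqrt{b_A/n_A}&\text{if }\bar w_A<1\text{ and }\bar L_A\ge1,\\ \Gamma_A^2\sqrt{b_A/n_A}&\text{if }\bar w_A<1\text{ and }\bar L_A<1.\end{cases}$$
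Use $b_A\ge xn_A/n$ in the second case and $b_A\ge xn_A^{1/3}/G$ in the third. In all cases,
$$\Gamma_A\le C\Big\{\bar S_A+\sqrt{n_Ay_A}+y_A\sqrt{n/x}+(G/x)^{1/4}n_A^{1/6}\sqrt{y_A}\Big\}.$$
Summing, and using (8) and the Cauchy–Schwarz inequality, gives $\sum_A\Gamma_A\le Cr_2$. □

**Proof of Theorem 1(b).** Let $\nu_1,\nu_2$ be priors on $B_1\cap\Theta$ and $B_2\cap\Theta$, with marginal graph distributions $P,Q$. Then $\rho(\Theta)\ge r$ provided
$$\nu_2\{\Delta(\beta,B_1)<r\}\le e^{-x},\qquad \sum_y\min\{P(y),Q(y)\}\ge e^{-x/2}/4. \tag{9}$$
Indeed, a rule that succeeds at separation $r$ would bound the sum by $3e^{-x}$, which is impossible for $x\ge5$. We also use $\sum\min(P,Q)\ge e^{-\mathrm{KL}}/2$, valid for the Kullback–Leibler divergence in either direction (Tsybakov, 2009, Lemma 2.6). Below, $\kappa\le1/4$ is a small positive absolute constant.

*Construction 1: random contrasts.* This construction applies to any refinement. Form $h\ge k/2$ disjoint pairs of cells, each pair inside one block. For the $l$th pair choose a unit vector $u^{(l)}\in B_2$ that is supported on the pair and has coordinate sum zero. Let $\nu_1$ be the point mass at $\beta^0=(-1/2,\dots,-1/2)$. Under $\nu_2$, let
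$$\beta=\beta^0+u,\qquad u=\delta\sum_l\zeta_lu^{(l)},\qquad N\delta^2=g=\kappa\max\big(x/h,\sqrt{x/h}\big),$$
with independent uniform signs $\zeta_l$. Since $\delta\le1/2$ and $N\ge11$, all these vectors lie in $[-1,0]^N\subset\Theta_1\cap\Theta_2$. By Lemma 3(c), $\Delta(\beta,B_1)\ge chg$.

Under $P$, $X_l=\langle u^{(l)},D\rangle$ has mean zero and variance $v(N-2)$, where $v$ is the common edge variance. By Hoeffding's lemma, its fourth moment is at most $CN^2$. We have $\sum_eu_e^2=h(N-2)\delta^2$ and $|u_e|\le2\delta$. Taylor expansion of the Bernoulli cumulant function gives
$$\psi(u):=\log E_Pe^{\langle u,D\rangle}\le h(N-2)\delta^2(v/2+\delta).$$
Since $\log\cosh z\ge\max(0,z^2/2-z^4/12)$,
$$\mathrm{KL}(P\|Q)\le\max_\zeta\psi(u)-\sum_lE_P\log\cosh(\delta X_l)\le\min\{hg,\ hg\delta+Chg^2\}.$$
If $x\ge h$, then $hg=\kappa x$. If $x<h$, then $\delta\le h^{-1/2}$, and the second term is at most $\kappa\sqrt x+C\kappa^2x$. For small $\kappa$ the divergence is at most $x/2$. Thus (9) gives
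$$\rho(\Theta_j)\ge c(x+\sqrt{kx}),\qquad j=1,2,3. \tag{10}$$
When blocks are freed, $k\ge n/2$, so the right side is at least $cr_1$.

*Construction 2: light and heavy blocks.* Put $r=x^{1/4}G^{3/4}$ and $s_A=\kappa(x/G)^{1/4}n_A^{1/3}$. Then
$$\sum_As_A=\kappa r,\qquad \sum_A\frac{s_A^4}{n_A}=\kappa^4x,\qquad \sum_{A:\,s_A>1}s_A\le\sum_As_A^2\le\sqrt{nx},$$
where the last step uses $\sum_An_A^{2/3}\le\sqrt{Gn}$. By (10), we may assume $\kappa r\ge64r_1$. List the blocks of $\mathcal A$ with $s_A\le1$ by decreasing size, and call those in positions $4,8,12,\dots$ active. Active blocks contain at most $N/4$ nodes, and
$$s_*:=\sum_{A\text{ active}}s_A\ge(\kappa r-\sqrt{nx}-3)/4\ge\kappa r/8\ge8x .$$

Give propensity zero to the other $N_0\ge3N/4$ nodes, called anchors. For $i$ in an active block $A$, let $\beta_i=\mathrm{logit}(a_ip_A)$, where $p_A=1/(n_AN_0)$. Independently, each active block is heavy or light with probability $1/2$, and the $a_i$ are chosen as follows.

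- In a heavy block, $a_i=1$ under both priors.
- In a light block, $a_i=s_A$ under $\nu_1$, and $a_i=s_A(1+\zeta_i/2)$ under $\nu_2$. Here $\zeta$ takes the values $\pm(1,-1)$, independently and uniformly, on $\lfloor n_A/2\rfloor\ge n_A/3$ fixed disjoint pairs, and is zero at any leftover node.

All these vectors belong to $\Theta_2$. Since $\sigma(p,q)^2\ge(p-q)^2/\{2(p+q)\}$, Lemma 3(b) gives $\Delta(\beta,B_1)\ge\sum_{A\text{ light}}s_A/24$ under $\nu_2$. By Hoeffding's inequality, this is at least $s_*/96$, except with probability at most $e^{-s_*/8}\le e^{-x}$.

Consider the edges between one active block and the anchors. Let $H_A$ be their law when the block is heavy, and $P_A,Q_A$ their marginal laws under $\nu_1,\nu_2$ when it is light. Given the $a_i$, the likelihood ratio relative to $H_A$ is $\prod_e\{1+(a_{i(e)}-1)\chi_e\}$. Here $i(e)$ is the endpoint of $e$ in $A$, and $\chi_e=(Y_e-p_A)/(1-p_A)$. Under $H_A$, the $\chi_e$ are independent and centered, with variance at most $2p_A$.

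The coefficient of $\prod_{e\in\mathcal E}\chi_e$ in $(Q_A-P_A)/H_A$ is $\varphi(s_A/2)-\varphi(0)$, where
$$\varphi(t)=E_\zeta\prod_{e\in\mathcal E}(s_A-1+t\zeta_{i(e)}).$$
The function $\varphi$ is even, and $|\varphi''|\le|\mathcal E|^2$ on $[0,s_A/2]$, because each factor lies in $[-1,1]$. So the coefficient is at most $|\mathcal E|^2s_A^2/8$ in absolute value. It vanishes unless two edges of $\mathcal E$ meet the same fixed pair, and there are at most $p_A^{-l}/\{n_A(l-2)!\}$ such sets of size $l$. By orthogonality,
$$\sum_y\frac{\{Q_A(y)-P_A(y)\}^2}{H_A(y)}\le\frac{s_A^4}{64\,n_A}\sum_{l\ge2}\frac{l^4\,2^l}{(l-2)!}\le\frac{Cs_A^4}{n_A}.$$
This also bounds the $\chi^2$-divergence, and hence the Kullback–Leibler divergence, of $(H_A+Q_A)/2$ from $(H_A+P_A)/2$. Summing over blocks, the two marginal laws of all active–anchor edges have divergence at most $C\kappa^4x\le x/2$.

Edges between anchors have the same law under both priors. The $e^{\beta_i}$ of active nodes sum to at most $(N/8)(2/N_0)\le1/3$. Hence, for every vector considered, there are no edges between active nodes with probability at least $1/2$. Restricting to this event gives $\sum\min(P,Q)\ge e^{-x/2}/4$. So (9) yields $\rho(\Theta_2)\ge cr$, which with (10) proves $\rho(\Theta_2)\ge cr_2$.

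*Construction 3: a hub.* By (10), we may assume $n\ge24x$. Give propensity $K$ to a node that forms a block by itself, called the hub. Give the nodes of freed blocks propensity $-K$ under $\nu_1$ and $-K+\zeta_i$ under $\nu_2$, with independent uniform signs $\zeta_i$. Give all other nodes propensity $-2K$.

Under both $P$ and $Q$, the edges from the hub to the freed blocks are independent Bernoulli$(1/2)$ variables. All other edges are absent with probability tending to one as $K\to\infty$. So the second condition of (9) holds for large $K$. Choose at least $n/3$ disjoint pairs inside freed blocks. Except with probability $e^{-n/24}\le e^{-x}$, at least a quarter of them have opposite signs. Lemma 3(b), with $J$ consisting of the hub, then gives $\Delta(\beta,B_1)\ge cn$. Hence $\rho(\Theta_3)\ge cr_3$. □

**Proof of Theorem 2.** The lower bound is (10). A block with $q$ cells has at most $\sum_{\{F,F'\}}(|F|+|F'|)=(q-1)n_A$ matchings, so $\sum_Ma_M\le k$. Each node of $A$ is covered by fewer than $n_A$ matchings. Therefore (2) applies with exponents $a_M/2$.

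Let $\beta\in B_1$. Given $m\ge1$, $(U-U')/\sqrt m$ is sub-Gaussian with variance factor one. Hence, for $0\le t<1/2$,
$$Ee^{tZ_M}\le e^{-t}(1-2t)^{-1/2}\le e^{t^2/(1-2t)},\qquad \log Ee^{tS/2}\le\frac{kt^2}{2(1-2t)}.$$
The sub-gamma tail bound (Boucheron et al., 2013, Section 2.4) gives $\mathrm{pr}_\beta(S/2>\sqrt{2kx}+2x)\le e^{-x}$, proving (i).

Let $\beta\in B_2$. Lemma 4(c) and the Cauchy–Schwarz inequality give $\log Ee^{-tZ_M}\le Ct^2-tEZ_M/4$ for $0\le t\le c$. By (2), $\log Ee^{-tS/2}\le Ckt^2-tES/8$. Taking $t=\min(c,\sqrt{x/k})$ shows that the error probability is at most $e^{-x}$ when $ES\ge C(x+\sqrt{kx})$.

For $l<l'$, the list (1) omits the comparisons of $(i_{l'},i_{l'}')$ at $i_l,i_l'$. These have the same edge probabilities as the comparisons of $(i_l,i_l')$ at $i_{l'},i_{l'}'$, which are retained. So the lists retain at least half of the sum in Lemma 3(a), and Lemma 4(a) gives
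$$\Delta(\beta,B_1)\le24\sum_Ma_M\eta_M^2\mu_M .$$
Since $Ef\ge\mu-1$, the last sum is at most $ES+k$, proving (iii). If $\beta\in\Theta_1$, the first pair of each matching already gives $\mu_M\ge3/2$. The sum is then at most $3ES$, proving (ii). □
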